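# Trend-Learning Buying Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autonomous buying agents often shop while prices drift along an unknown path. We study the cost of this uncertainty in the model of Fu and Hu (2026), where prices are reset at Poisson times to an unknown trend plus an independent residual. We assume bounded trends, bounded residuals with a known density that has power-type edges, and a valuation at least as high as every feasible price. The information gap is the surplus that an optimal Bayesian agent loses relative to an agent that knows the trend. We prove matching lower and upper bounds on this gap as the expected number $n$ of price adjustments in the window grows. For uniform residuals, the results are as follows. Affine trends give a gap of order $n^{-1/2}$. Polynomial trends of degree $d\ge2$ give $n^{-1/(d+1)}$ under every prior with density bounded above and away from zero, and $n^{-1/(d+2)}$ under the worst prior. No smooth linear family of the same dimension that contains the affine trends has a faster rate. For trends that are analytic and bounded by one on a disk of radius $R>1$ window lengths about the opening time, the worst-prior gap has order $\exp(-\sqrt{\log R\,\log n})$. One prior-free rule attains all of these rates. Thus, with uniform residuals, the $\sqrt{\log n/n}$ bound known for stationary prices extends to affine trends and to no larger smooth linear family.

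## 1. Introduction

A consumer who delegates a purchase expects the agent to choose a good moment to buy. That moment often depends on a systematic price movement, such as a markdown schedule or a seasonal rise. The agent must infer this movement from prices that expire while it watches them.

Fu and Hu (2026) formulate purchase timing with Poisson price adjustments and measure the cost of learning by an *information gap*. For stationary prices from a regular one-parameter family, they bound the gap by a multiple of $n^{-1/\alpha}+\sqrt{\log n/n}$. Here $n$ is the expected number of adjustments and $\alpha$ is a lower-tail exponent. They then allow an unknown trend and argue that the optimal policy is still a threshold rule. They regard the added difficulty as mainly computational and give no bound on the gap in that case.

We ask how far their guarantee can be carried into this extension. The obstacle is extrapolation. Suppose that prices rise when the window opens. Each moment of delay is then costly if the rise continues, but buying is a mistake if a deep markdown comes later. The agent must judge the whole window from a short initial segment.

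We first consider linear families of smooth trends that contain the affine functions. The rate is governed by one integer $d$, the highest order to which a nonzero member can vanish at the opening time. This integer is at least the number of parameters minus one, with equality for polynomials. When $d\ge2$, a fixed diffuse prior and the worst prior have different exponents. We then consider bounded analytic trends, for which the worst-prior gap tends to zero more slowly than any power of $n$.

Table 1 lists the rates. The residual has a known density on $[0,1]$ that behaves like $x^{\alpha-1}$ at distance $x$ from either endpoint, and the valuation is at least every feasible price. The uniform and exponential-tilt examples of Fu and Hu both have $\alpha=1$.

**Table 1. Exact Orders of the Information Gap**

| Trend family | Prior | Sharp edges ($\alpha<2$) | Soft edges ($\alpha>2$) |
|---|---|---|---|
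| Affine | Diffuse or worst | $n^{-1/(\alpha+1)}$ | Not determined |
| Order $2\le d<\infty$ | Diffuse | $n^{-1/(\alpha d+1)}$ | $(\log n/n)^{1/(2d+1)}$ if $\alpha\le2d$ |
| Order $2\le d<\infty$ | Worst | $n^{-1/(\alpha d+\alpha+1)}$ | $n^{-1/(2d+3)}$ if $\alpha\le 2d$ |
| Analytic, radius $R>1$ | Worst | $e^{-\sqrt{\log R\,\log n/\alpha}}$ | $e^{-\sqrt{\log R\,\log n/2}}$ |

One rule attains every entry of the sharp-edge column. It waits until no trend consistent with the observed prices ever falls below its present level, and then looks briefly for a low residual.

## 2. Literature Review

First, this paper belongs to the literature on stopping with an unknown distribution. Albright (1977) and Rosenfield et al. (1983) study Bayesian asset selling. Correa et al. (2019) and Goldenshluger and Zeevi (2022) give distribution-free and rank-based guarantees. Russo et al. (2021) and Kim et al. (2026) compare parametric learning with full information. As in the gap bound of Fu and Hu (2026), the offers in these papers are identically distributed, so there is nothing to extrapolate.

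The closest work with nonidentical offers is Kim and Perchet (2026), where rewards follow an unknown linear model in observed features. They show that the ratio to the prophet can be as small as the reciprocal of the dimension. They obtain a ratio of $1/2$ by removing the exploration phase from the benchmark, or by allowing recall or offline samples. Our benchmark is the informed online agent over the entire window, so early opportunities count in full.

Our analysis also relates to extrapolation from noisy data. Hoel and Levine (1964) treat polynomial prediction, and Demanet and Townsend (2019) and Trefethen (2020) quantify the instability of analytic continuation. We borrow the idea of balancing truncation error against noise amplification. In those papers the observation region is given. Here the agent chooses its length and pays for it in lost opportunities.

Finally, we use several standard statistical ideas. The lower bounds apply Le Cam's two-point method (see Tsybakov 2009). The change of behavior at $\alpha=2$ is familiar from nonregular estimation (Ibragimov and Has'minskii 1981, Jirak et al. 2014). Keeping every model that is compatible with bounded noise is set-membership estimation (Milanese and Vicino 1991). The logarithm in the soft-edge column has the same origin as in sequential testing with small sampling costs (Chernoff 1959).

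## 3. Trend-Learning Environment

We use the model of Fu and Hu (2026, Section 5.3) with a known residual distribution, so that the trend is the only unknown.

**Price primitives.** Rescale the shopping window to $[0,1]$. An adjustment intensity $\lambda$ and a window length $T$ then give a Poisson process $t_1<t_2<\cdots$ of rate $n=\lambda T$. Set $t_0=0$. The posted price is
$$P_t=Y_i:=g(t_i)+X_i,\qquad t_i\le t<t_{i+1},$$
where $g$ is the trend. The residuals $X_i$ are i.i.d. with law $H$ and independent of the adjustment times. Prices are quoted relative to a reference level, so they may be negative.

**Assumption 1 (Residual Edges).** *The law $H$ has density $h(x)=q(x)[x(1-x)]^{\alpha-1}$ on $(0,1)$, where $q$ is positive and Lipschitz on $[0,1]$, $\alpha>0$, and $\alpha\ne2$.*

This assumption is in force throughout. We call the edges *sharp* if $\alpha<2$ and *soft* if $\alpha>2$, and write $\beta:=\min\{\alpha,2\}$. There are constants $c_0,C_0>0$ such that
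$$c_0x^\alpha\le H([0,x]),\ H([1-x,1])\le C_0x^\alpha,\qquad 0\le x\le1. \tag{1}$$

Let $\|\cdot\|$ be the supremum norm on $[0,1]$. The trend belongs to a known compact class $\mathcal F\subset C^2[0,1]$ whose members satisfy $\|g\|\le1$ and $\|g'\|,\|g''\|\le L$. The class is fixed as $n$ grows. This describes either more frequent adjustments in a given window or a longer window over which the trend is stretched.

**Information gap.** A policy is a possibly randomized stopping time $\tau\le1$ of the price process. We take the valuation to be $v\ge2$, so the surplus is $v-P_\tau$. Define the *overpayment* and the *loss* of a policy by
$$r(\tau,g):=\mathbb E_g[P_\tau]-\min g,\qquad \Delta(\tau,g):=r(\tau,g)-\inf_{\tau'}r(\tau',g).$$
Both are nonnegative. The information gap under a prior $\pi$ on $\mathcal F$, and its worst-prior value, are
$$\mathcal G_n(\pi):=\inf_\tau\int\Delta(\tau,g)\,\pi(dg),\qquad \mathcal G_n^*:=\sup_\pi\mathcal G_n(\pi).$$

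All bounds are for sufficiently large $n$. The positive constants $c$ and $C$ may change from line to line. They depend only on $H$, $\mathcal F$, and the prior when one is fixed. We write $a_n\asymp b_n$ if $cb_n\le a_n\le Cb_n$.

**Lemma 1 (Local Purchase).** *Let $w:=n^{-1/(\alpha+1)}$. For every stopping time $\sigma\le1$, there is a policy $\tau_\sigma$ such that*
$$\mathbb E_g[P_{\tau_\sigma}]\le\mathbb E_g[g(\sigma)]+Cw\qquad\text{for all }g\in\mathcal F.$$
*In particular, $r(\tau,g)-Cw\le\Delta(\tau,g)\le r(\tau,g)$ for every policy $\tau$.*

Up to an error of order $w$, the agent's task is therefore to stop where the trend is low. Proofs are in the E-Companion.

## 4. Buying Under a Parametric Trend

### 4.1. Trend Families

**Definition 1 (Smooth Linear Family).** A *smooth linear family* is a finite-dimensional linear space $\mathcal V\subset C^\infty[0,1]$ that contains the affine functions. Its trend class is $\mathcal F=\{g\in\mathcal V:\|g\|\le1\}$. Its *order* $d$ is the supremum of the integers $j$ for which some nonzero $\phi\in\mathcal V$ satisfies $\phi(t)=O(t^j)$ as $t\downarrow0$. A prior is *diffuse* if it has a Lebesgue density on $\mathcal F$ that is bounded above and away from zero.

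Vanishing to order $j$ imposes $j$ linear conditions, so $d\ge\dim\mathcal V-1$. In particular, only the affine family has order $1$. Polynomials of degree at most $d$ have order $d$. An affine trend plus a sinusoid of known frequency has order $3$, because these functions are the solutions of a fourth-order linear differential equation.

### 4.2. Information Gap

**Proposition 1 (Information Gap for Parametric Trends).** *Let $\alpha<2$, let $\mathcal V$ be a smooth linear family of order $d$, and let $\pi$ be diffuse.*

*(i) If $d=1$, then $\mathcal G_n(\pi)\asymp\mathcal G_n^*\asymp n^{-1/(\alpha+1)}$.*

*(ii) If $2\le d<\infty$, then*
$$\mathcal G_n(\pi)\asymp n^{-1/(\alpha d+1)},\qquad \mathcal G_n^*\asymp n^{-1/(\alpha d+\alpha+1)}.$$

*(iii) If $d=\infty$, then $n^p\mathcal G_n(\pi)\to\infty$ for every $p>0$. If some nonzero member of $\mathcal V$ vanishes on an initial interval, then $\liminf_n\mathcal G_n(\pi)>0$.*

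*The certified-purchase policy of Section 4.4 attains all upper bounds in (i) and (ii).*

Consider $\alpha=1$, where the stationary bound of Fu and Hu has order $\sqrt{\log n/n}$. Affine trends obey a bound of this order. Adding any further smooth basis function raises the gap to order at least $n^{-1/3}$ under every diffuse prior. With $k$ parameters, a gap of $\delta$ requires at least order $\delta^{-k}$ adjustments, even if the Bayesian dynamic program is solved exactly.

The next two subsections give the main step of the lower and upper bounds, respectively.

### 4.3. Hard-to-Distinguish Trends

Define the cost of buying after time $\ell$ and the cost of buying by time $\ell$ as
$$A_g(\ell):=\min_{[\ell,1]}g-\min g,\qquad B_f(\ell):=\min_{[0,\ell]}f-\min f.$$

**Lemma 2 (Two-Trend Lower Bound).** *There is $c_1>0$ with the following property. Suppose that $f,g\in\mathcal F$, $f(0)=g(0)$, and*
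$$I:=n\int_0^\ell|f(t)-g(t)|^\beta\,dt\le c_1.$$
*Then every policy satisfies $r(\tau,g)+r(\tau,f)\ge\frac12\min\{A_g(\ell),B_f(\ell)\}-L/n$.*

**Example 1 (Quadratic Trends).** Let the residuals be uniform, and let
$$g(t)=\tfrac14\left[t(1-t)+\eta t^2\right],\qquad f(t)=\tfrac14\left[t(1-t)-\eta t^2\right].$$
The first trend is lowest at the opening time and the second at the deadline. With $\ell=\eta/4$, both costs have order $\eta$, while $I\asymp n\eta^4$. The agent therefore loses order $\eta$ when $\eta$ is a small multiple of $n^{-1/4}$.

Such near-ties are rare under a diffuse prior. There the relevant case is $\eta=1$, for which $I\asymp n\ell^3$. The agent must watch prices rise for a time of order $n^{-1/3}$ before it can rule out a late markdown.

### 4.4. Certified-Purchase Policy

For sharp edges, the agent keeps the set of trends that could have produced its observations:
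$$\mathcal C_t:=\{f\in\mathcal F:\ 0\le Y_i-f(t_i)\le1\text{ whenever }t_i\le t\}. \tag{2}$$
These sets shrink over time, change only at adjustments, and always contain the true trend.

**Definition 2 (Certified-Purchase Policy).** A time $t$ is *certified* if $f(s)\ge f(t)$ for all $s\in[t,1]$ and all $f\in\mathcal C_t$. Let $\sigma$ be the first certified time. The *certified-purchase policy* is the policy $\tau_\sigma$ of Lemma 1.

The deadline is always certified. A first certified time exists because, for a fixed set of trends, the condition is closed in $t$.

**Lemma 3 (Cost of Certification).** *Fix a price path with $g\in\mathcal C_1$ and a time $t$. Let $\psi$ be continuous and satisfy $|f'-g'|\le\psi$ on $[t,1]$ for all $f\in\mathcal C_t$.*

*(i) We have $g(\sigma)\le\min_{[t,1]}g+\int_t^1\psi(s)\,ds$.*

*(ii) If $\mu>0$, $g(s)\ge g(0)+\mu s$ for all $s$, and $\psi\equiv\mu/2$, then $g(\sigma)-g(0)\le2\,(g(t)-g(0))$.*

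Certification may take a long time, but only when the delay is cheap. The lemma holds for every $t$ at once, and the policy does not depend on $t$. This is why the same policy attains both the diffuse-prior and worst-prior rates.

### 4.5. Extension: Soft-Edged Residuals

With soft edges, extreme residuals are too rare to make (2) informative enough. We instead let $\mathcal C_t$ consist of those $f\in\mathcal F$ for which
$$\Big|\frac1{|J|}\sum_{i\in J}\big(Y_i-f(t_i)-\mathbb EX_0\big)\Big|\le\sqrt{\frac{2\log n}{|J|}} \tag{3}$$
for every run $J$ of consecutive adjustments in $(0,t]$. Definition 2 and Lemma 3 apply unchanged.

**Proposition 2 (Soft Edges).** *Let $\mathcal V$ be a smooth linear family of finite order $d$, let $2<\alpha\le2d$, and let $\pi$ be diffuse. Then*
$$\mathcal G_n(\pi)\asymp\Big(\frac{\log n}{n}\Big)^{1/(2d+1)},\qquad \mathcal G_n^*\asymp n^{-1/(2d+3)}.$$

The first rate is attained by the certified-purchase policy with the sets (3). The second is attained with a fixed learning phase, in the spirit of the learn-then-act policy of Fu and Hu. The logarithm appears because a premature purchase typically costs a constant under a diffuse prior, so its probability must be polynomially small.

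### 4.6. Extension: Pre-Window Price History

Suppose that the agent also observes the adjustments on $[-\nu,0)$, where $0<\nu\le1$. They have the same rate, residual law, and polynomial trend as those in the window. A fresh price is still posted at time $0$.

**Proposition 3 (Value of History).** *Let $\alpha<2$, and let $\mathcal V$ be the polynomials of degree at most $d$, where $d\ge2$. Put*
$$\delta_n(\nu):=\min\left\{n^{-1/(\alpha d+\alpha+1)},\ (n\nu^{\alpha d+1})^{-1/\alpha}\right\}.$$
*Then $c\,\delta_n(\nu)-Cw\le\mathcal G_n^*\le C\,\delta_n(\nu)+Cw$, uniformly in $\nu$.*

A history shorter than $n^{-1/(\alpha d+\alpha+1)}$ window lengths leaves the worst-prior rate unchanged. Beyond that length, the gap falls like $\nu^{-(d+1/\alpha)}$ until it reaches order $w$.

## 5. Buying Under an Analytic Trend

Proposition 1(iii) shows that smoothness alone does not make the gap vanish. We now consider a nonparametric class for which it does. For $R>1$, let $\mathcal A_R$ consist of the functions that are analytic on the complex disk $|z|<R$, bounded there by $1$, and real on the real axis.

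**Proposition 4 (Information Gap for Analytic Trends).** *Under Assumption 1, with $\mathcal F=\mathcal A_R$,*
$$\mathcal G_n^*\asymp\exp\Big(-\sqrt{\beta^{-1}\log R\,\log n}\Big).$$
*For $\alpha<2$, the certified-purchase policy attains the upper bound. For either type of edge, there is a single prior $\pi$ with $\mathcal G_n(\pi)\ge c\,\mathcal G_n^*/\log n$ for all large $n$.*

The $k$th Taylor coefficient can move the deadline price by about $R^{-k}$. An agent aiming for a loss of that size can afford to watch rising prices only until time $\ell\approx R^{-k}$. By then, the coefficient has moved prices by at most $\ell^k\approx R^{-k^2}$. Equating this with the statistical resolution $n^{-1/\beta}$ gives the rate.

## 6. Conclusion

We have shown that learning a trend has a statistical cost that exact computation cannot remove. For the families in Table 1, this cost is set by how much of the future an initial price segment reveals. Each added trend parameter slows the best possible rate, and a sufficiently long history under the same polynomial trend offsets the loss.

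The results match only up to constant factors. We have not determined the rate at $\alpha=2$, or for finite-order families with soft edges and $\alpha>2d$. The latter case includes affine trends with soft edges. Unbounded residuals are also outside our analysis.

---

# E-Companion for "Trend-Learning Buying Agents"

## EC.1. Proof of Lemma 1

Replacing $\sigma$ by $\min\{\sigma,1-2w\}$ changes $g(\sigma)$ by at most $2Lw$, so assume that $\sigma\le1-2w$. Let $M$ and $X_{\min}$ be the lowest price and the lowest residual among the adjustments in $(\sigma,\sigma+w]$. Both are $\infty$ if there is no such adjustment. Define
$$y(s):=\Big(\frac{2}{c_0\alpha ns}\Big)^{1/\alpha},\qquad y(0):=\infty.$$
Since $nw=w^{-\alpha}$, we have $y(w)\le Cw$.

During $(\sigma+w,\sigma+2w)$, the policy accepts the first new price that is at most $M+2Lw+y(s)$, where $s$ is the time left until $\sigma+2w$. If there is none, it buys at $\sigma+2w$. Let $S$ be the value of $s$ at purchase.

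The trend varies by at most $2Lw$ on $[\sigma,\sigma+2w]$, so a new price with residual at most $y(s)$ is acceptable. For $s\le w$ with $y(s)\le1$, the strong Markov property and (1) give
$$\mathbb P(S<s)\le\exp\Big(-\int_s^w nc_0\,y(u)^\alpha\,du\Big)=\Big(\frac sw\Big)^{2/\alpha}=\Big(\frac{y(w)}{y(s)}\Big)^2.$$
Hence $\mathbb E\min\{y(S),1\}\le2y(w)$. Also,
$$\mathbb E\min\{X_{\min},1\}\le\int_0^1e^{-c_0nwx^\alpha}dx\le Cw.$$
We always have $P_{\tau_\sigma}-g(\sigma)\le3$ and $M\le g(\sigma)+Lw+X_{\min}$. Therefore
$$P_{\tau_\sigma}-g(\sigma)\le3Lw+3\min\{X_{\min},1\}+3\min\{y(S),1\}.$$
Taking expectations proves the first claim. Choosing $\sigma$ to be a minimizer of $g$ gives $\inf_{\tau'}r(\tau',g)\le Cw$, which proves the second. ∎

## EC.2. Proof of Lemma 2

For $\vartheta\in(0,1/2]$ and $h_\delta(x):=h(x-\delta)$, define
$$\Gamma_\vartheta(\delta):=1-\int h^{1-\vartheta}h_\delta^\vartheta=\int\big[(1-\vartheta)h+\vartheta h_\delta-h^{1-\vartheta}h_\delta^\vartheta\big].$$
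Write $x_*:=\min\{x,1-x\}$. Where $x_*\ge2|\delta|$, the ratio $\varrho=h_\delta/h$ satisfies $|\log\varrho|\le C|\delta|/x_*\le C$. Since $\varrho^\vartheta\ge1+\vartheta\log\varrho$, the integrand there is at most
$$\vartheta h\,(\varrho-1-\log\varrho)\le C\vartheta\delta^2x_*^{\alpha-3}.$$
Elsewhere it is at most $h+h_\delta$, whose integral over that region is at most $C|\delta|^\alpha$. Thus
$$\Gamma_\vartheta(\delta)\le C\big(\vartheta|\delta|^\beta+|\delta|^\alpha\big).$$

The initial price has the same law under $f$ and $g$. Given the adjustment times, the order-$\vartheta$ Hellinger integral of the observations up to time $\ell$ is
$$\prod_{0<t_i\le\ell}\big[1-\Gamma_\vartheta(f(t_i)-g(t_i))\big].$$
Its expectation over the Poisson times is $\exp\{-n\int_0^\ell\Gamma_\vartheta(f-g)\}$. Let $E:=\{\tau\le\ell\}$, which depends only on these observations and independent randomization. Hölder's inequality on $E$ and on $E^c$ yields
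$$\mathbb P_g(E)^{1-\vartheta}\mathbb P_f(E)^\vartheta+\mathbb P_g(E^c)^{1-\vartheta}\mathbb P_f(E^c)^\vartheta\ge\exp\Big\{-Cn\int_0^\ell\big(\vartheta|f-g|^\beta+|f-g|^\alpha\big)\Big\}. \tag{EC.1}$$
Taking $\vartheta=1/2$ and using $|f-g|\le2$, we obtain
$$\Big(\sqrt{\mathbb P_g(E)}-\sqrt{\mathbb P_f(E)}\Big)^2\le CI. \tag{EC.2}$$
If $c_1$ is small, then $I\le c_1$ implies $\mathbb P_g(E^c)+\mathbb P_f(E)\ge1/2$.

On $E$, the price paid was posted in $[0,\ell]$. On $E^c$, it was posted no earlier than $t_-:=\max\{t_i:t_i\le\ell\}$, and $\mathbb E[\ell-t_-]\le1/n$. Residuals are nonnegative, so
$$r(\tau,f)\ge B_f(\ell)\,\mathbb P_f(E),\qquad r(\tau,g)\ge A_g(\ell)\,\mathbb P_g(E^c)-L/n. \tag{EC.3}$$
Adding these inequalities proves the lemma. Note that (EC.1)–(EC.3) do not require $I\le c_1$. ∎

## EC.3. Proof of Lemma 3

Let $\Psi(s):=\int_t^s\psi$, and let $z$ minimize $g-\Psi$ on $[t,1]$. For $s\ge z$ and $f\in\mathcal C_z\subseteq\mathcal C_t$,
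$$f(s)-f(z)\ge g(s)-g(z)-\big(\Psi(s)-\Psi(z)\big)\ge0.$$
So $z$ is certified, and $\sigma\le z$. Since $\sigma$ is certified and $g\in\mathcal C_\sigma$, it follows that $g(\sigma)\le g(z)$.

Part (i) now follows from
$$g(z)=\min_{[t,1]}(g-\Psi)+\Psi(z)\le\min_{[t,1]}g+\Psi(1).$$
In part (ii), we have $\Psi(z)\le\mu z/2\le(g(z)-g(0))/2$. Therefore
$$\tfrac12\big(g(z)-g(0)\big)\le g(z)-\Psi(z)-g(0)\le g(t)-g(0).\qquad∎$$

## EC.4. Extrapolation Bounds

Divide $(0,t]$ into $2k$ equal cells, numbered from the left. Call a function $u$ *$(t,k,x)$-small* if each of the $k$ odd-numbered cells contains a point at which $|u|\le x$.

**Lemma EC.1 (Deterministic Extrapolation).**

*(i) If $\mathcal V$ has finite order $d$, there is $\bar t\in(0,1]$ such that, for $t\le\bar t$, every $(t,d+1,x)$-small $u\in\mathcal V$ satisfies $\|u'\|\le Cxt^{-d}$.*

*(ii) If $f,g\in\mathcal A_R$, $t=R^{-k}$, and $u=f-g$ is $(t,k,x)$-small, then*
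$$|u'(s)|\le kx(4e/t)^{k-1}+CR^{-k}(1+ks^{k-1}),\qquad t\le s\le1.$$

*Proof.* The $k$ points satisfy $|z_i-z_j|\ge|i-j|t/(2k)$. Let $p$ be a polynomial of degree less than $k$ with $|p(z_i)|\le x$ for all $i$. Lagrange's formula gives
$$\|p\|\le x\sum_{i=1}^k\frac{(2k/t)^{k-1}}{(i-1)!\,(k-i)!}=x\,\frac{(4k/t)^{k-1}}{(k-1)!}\le x(4e/t)^{k-1}. \tag{EC.4}$$
Differentiating each Lagrange product gives $\|p'\|\le kx(4e/t)^{k-1}$ in the same way.

*Part (i).* Let $p$ be the degree-$d$ Taylor polynomial of $u$ at $0$. By the definition of $d$, the map $u\mapsto p$ is injective on $\mathcal V$. Equivalence of norms gives $\|u\|\le C\|p\|$, $\|u'\|\le C\|u\|$, and $|u-p|\le C\|u\|t^{d+1}$ on $[0,t]$. Applying (EC.4), we find
$$\|u\|\le Ct^{-d}x+Ct\|u\|.$$
For small $t$, the last term can be absorbed into the left side.

*Part (ii).* Let $p$ interpolate $u$ at the $z_i$, and put $\Omega(s):=\prod_i(s-z_i)$. Hermite's remainder formula states that $u=p+\Omega Q$ on $[0,1]$, where
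$$Q(s)=\frac1{2\pi \mathrm i}\oint_{|z|=R'}\frac{u(z)\,dz}{\Omega(z)(z-s)},\qquad1<R'<R.$$
Letting $R'\uparrow R$ gives $\|Q\|+\|Q'\|\le C(R-t)^{-k}\le CR^{-k}$, since $kt$ is bounded. On $[t,1]$, we have $0\le\Omega\le1$ and $0\le\Omega'(s)\le ks^{k-1}$. The claim follows from $u'=p'+\Omega'Q+\Omega Q'$. ∎

The next lemma supplies random variables $Z$ that satisfy
$$\mathbb P_g(Z>x)\le3k\exp(-c\,mtx^\beta/k)\quad\text{for all }x>0, \tag{EC.5}$$
where $m$ is an effective sample size. Integration then gives $\mathbb E_gZ\le Ck^{1+1/\beta}(mt)^{-1/\beta}$.

**Lemma EC.2 (Accuracy on the Observed Segment).** *Fix $g\in\mathcal F$, $t\in(0,1]$, and $k\ge1$. In each case below, there is a variable $Z$ satisfying (EC.5) with the stated property.*

*(i) Let $\alpha<2$ and $m=n$, and use the sets (2). Then $f-g$ is $(t,k,Z)$-small for all $f\in\mathcal C_t$.*

*(ii) Let $\alpha>2$ and $m=n/\log n$, and use the sets (3). The same conclusion holds on the event $\{g\in\mathcal C_1\}$, which has probability at least $1-4/n^2$.*

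*(iii) Let $\alpha>2$ and $m=n$. There is an estimator $\hat g\in\mathcal F$, based on the prices up to time $t$, such that $\hat g-g$ is $(t,k,Z)$-small.*

*Proof.* In each case, set $Z=2$ if some odd cell contains no adjustment. The conclusion is then trivial. We will always have $Z\le2$, so only $x<2$ matters. The number $N$ of adjustments in a cell is Poisson with mean $nt/(2k)$. Hence $\mathbb Ee^{-yN}\le e^{-cnty/k}$ for $0\le y\le2$.

*Part (i).* Let $Z$ be the least number such that every odd cell contains a residual at most $Z$ and a residual at least $1-Z$. By (1),
$$\mathbb P_g(Z>x)\le2k\exp\big(-c_0nt(x/2)^\alpha/(2k)\big).$$
If $f\in\mathcal C_t$, then $X_i-1\le(f-g)(t_i)\le X_i$ whenever $t_i\le t$. So every odd cell has a point where $f-g\le Z$ and a point where $f-g\ge-Z$. By continuity, it has a point where $|f-g|\le Z$.

*Part (ii).* Given the adjustment times, Hoeffding's inequality shows that $g$ violates (3) on a given run with probability at most $2n^{-4}$. The expected number of runs is at most $n^2+n\le2n^2$, which gives the probability bound.

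Suppose that $f,g\in\mathcal C_t$. The average of $f-g$ over the adjustments in a cell is then at most $\sqrt{8\log n/N}$ in absolute value. By continuity, $f-g$ takes this average value in the cell. Let $Z$ be the largest of these bounds over the odd cells, truncated at $2$. With $y=x^2/(8\log n)$,
$$\mathbb P_g(Z>x)\le k\,\mathbb P(N<1/y)\le ek\,\mathbb Ee^{-yN},$$
which gives (EC.5).

*Part (iii).* Choose $\hat g\in\mathcal F$ to minimize the largest absolute odd-cell average of $Y_i-\hat g(t_i)-\mathbb EX_0$. Let $Z$ be twice the value of this criterion at $g$. Every odd-cell average of $\hat g-g$ is then at most $Z$ in absolute value, so $\hat g-g$ is $(t,k,Z)$-small. Hoeffding's inequality gives $\mathbb P_g(Z>x)\le2k\,\mathbb Ee^{-Nx^2/2}$, and (EC.5) follows. ∎

## EC.5. Upper Bounds for Propositions 1 and 2

Use the certified-purchase policy, with $m=n$ for sharp edges and $m=n/\log n$ for soft edges. Put
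$$\gamma:=d+1/\beta>1,\qquad \ell:=m^{-1/(\beta d+1)},\qquad \varepsilon:=\ell^{\gamma/(\gamma+1)}=m^{-1/(\beta d+\beta+1)}.$$
Define
$$\mathcal E(g):=\mathbb E_g\big[(g(\sigma)-\min g)\mathbf 1\{g\in\mathcal C_1\}\big].$$
Lemmas 1 and EC.2 give $\Delta(\tau_\sigma,g)\le\mathcal E(g)+Cw$. Under the hypotheses of either proposition, $w\le n^{-1/(\beta d+1)}\le\ell\le\varepsilon$. It therefore suffices to bound $\mathcal E$.

Let $D(t):=\sup_{f\in\mathcal C_t}\|f'-g'\|$ on $\{g\in\mathcal C_1\}$, and $D(t):=0$ otherwise. This is a nonincreasing, right-continuous step function. For $t\le\bar t$, Lemmas EC.1(i) and EC.2 give
$$\mathbb P_g(D(t)>x)\le C\exp\{-c(t/\ell)^{\beta\gamma}x^\beta\},\qquad \mathbb E_gD(t)\le C(\ell/t)^\gamma. \tag{EC.6}$$
Monotonicity extends these bounds to all $t\le1$ after a change of constants.

*Worst prior.* Since $A_g(t)\le Lt$, Lemma 3(i) with $t=\varepsilon$ yields
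$$\mathcal E(g)\le L\varepsilon+C(\ell/\varepsilon)^\gamma\le C\varepsilon\qquad\text{for all }g\in\mathcal F. \tag{EC.7}$$
This is the worst-prior upper bound in Proposition 1(ii).

For soft edges, we remove the logarithm with a different policy. Take $t=n^{-1/(2d+3)}$, and compute $\hat g$ from Lemma EC.2(iii) with $k=d+1$. Let $\hat\sigma$ minimize $\hat g$ on $[t,1]$. Comparing $\hat\sigma$ with a minimizer of $g$ on the same interval gives
$$g(\hat\sigma)\le\min_{[t,1]}g+\int_t^1|\hat g'-g'|. \tag{EC.8}$$
By Lemmas 1 and EC.1(i), $r(\tau_{\hat\sigma},g)\le Lt+Ct^{-d}(nt)^{-1/2}+Cw\le Ct$.

*Diffuse prior.* Return to the certified-purchase policy, and define
$$\mu=\mu(g):=\inf_{0<s\le1}\frac{g(s)-g(0)}s\in[-L,L].$$
Adding the function $s\mapsto as$ to $g$ adds $a$ to $\mu$. This function belongs to $\mathcal V$, the set $\mathcal F$ is bounded, and the prior has a bounded density. By Fubini's theorem, $\mu$ has a bounded density under $\pi$.

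Suppose that $\mu>0$. Let $\rho$ be the first time at which $D\le\mu/2$, or $1$ if there is none. On $\{g\in\mathcal C_1\}$,
$$g(\sigma)-\min g\le2\big(g(\rho)-g(0)\big). \tag{EC.9}$$
This is Lemma 3(ii) when $\rho<1$, and it follows from $g(\sigma)\le g(1)$ when $\rho=1$. By (EC.6),
$$\mathbb E_g\rho\le\int_0^1\mathbb P_g(D(t)>\mu/2)\,dt\le C\ell\mu^{-1/\gamma}.$$
Hence $\mathcal E(g)\le C\ell\mu^{-1/\gamma}$.

Suppose that $\mu<0$, and let $t^*>0$ minimize $g$. We claim that $t^*\ge|\mu|/L$. This is clear if $t^*=1$. Otherwise $g'(t^*)=0$, so $|g'|\le Lt^*$ on $[0,t^*]$. Since $t^*$ is a global minimizer,
$$g(s)-g(0)\ge-Lt^*\min\{s,t^*\}\ge-Lt^*s\qquad\text{for all }s,$$
which proves the claim. Lemma 3(i) with $t=|\mu|/L$ now gives $\mathcal E(g)\le C(\ell/|\mu|)^\gamma$.

Combining the two cases with (EC.7), and using $\gamma>1$, we obtain
$$\int\mathcal E\,d\pi\le C\int_0^L\ell x^{-1/\gamma}dx+C\int_0^\infty\min\{\varepsilon,(\ell/x)^\gamma\}\,dx\le C(\ell+\varepsilon^2)\le C\ell.$$

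*Affine trends.* Let $d=1$ and $\alpha<2$, so that $\ell=w$ and $g$ has slope $\mu$. If $\mu\le0$, then $g(\sigma)\le g(1)=\min g$. If $\mu>0$, then (EC.9) gives
$$\mathcal E(g)\le2\mu\,\mathbb E_g\rho\le C\ell\mu^{1-1/\gamma}\le C\ell.$$
Thus $\mathcal G_n^*\le Cw$. ∎

## EC.6. Lower Bounds for Propositions 1 and 2

### EC.6.1. Families of Order at Least Two

Let $2\le d<\infty$, and choose a nonzero $\phi\in\mathcal V$ with $|\phi(t)|\le Ct^d$. After multiplying by a scalar, we may assume that
$$\|\phi\|\le\tfrac14,\qquad a:=\sup_{0<t\le1}\phi(t)/t\in(0,\tfrac14].$$
Since $\phi(t)/t\to0$ as $t\downarrow0$, the supremum is attained at some $s_0>0$. For the same reason, there is $s_1\in(0,s_0)$ with $|\phi(t)|\le at/4$ on $[0,s_1]$. For $\eta\in(0,1]$, define
$$g_\eta(t):=at-(1-\eta)\phi(t),\qquad f_\eta(t):=at-(1+\eta)\phi(t).$$
Both trends vanish at $0$, have norm at most $3/4$, and are at least $at/2$ on $[0,s_1]$. Moreover, $g_\eta(t)\ge\eta at$ on $[0,1]$ and $f_\eta(s_0)=-\eta as_0$. For $\ell\le\eta s_1$, it follows that
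$$A_{g_\eta}(\ell)\ge a\ell/2,\qquad B_{f_\eta}(\ell)\ge\eta as_0,\qquad I\le Cn\eta^\beta\ell^{\beta d+1}. \tag{EC.10}$$

*Worst prior.* Take $\ell=\eta s_1$, and let $\eta$ be a small multiple of $n^{-1/(\beta d+\beta+1)}$, so that $I\le c_1$. Put equal prior mass on the two trends. Lemmas 1 and 2 give $\mathcal G_n^*\ge c\eta-Cw$. In both propositions, $w=o(\eta)$.

*Diffuse prior.* Let $U:=\{u\in\mathcal V:\|u\|\le1/4,\ \|u'\|\le a/4\}$, which has positive volume. For $u\in U$, put $g=g_1+u$ and $f=f_1+u$. Both belong to $\mathcal F$, and they agree at $0$. We have $g'\ge3a/4$, $f\ge f(0)$ on $[0,s_1]$, and $f(s_0)\le f(0)-3as_0/4$. Thus, for $\ell\le s_1$,
$$A_g(\ell)\ge3a\ell/4,\qquad B_f(\ell)\ge3as_0/4,\qquad|f(t)-g(t)|\le Ct^d.$$
Since $\Delta\ge0$ and the prior density is bounded below,
$$\int\Delta(\tau,\cdot)\,d\pi\ge c\int_U\big[\Delta(\tau,g_1+u)+\Delta(\tau,f_1+u)\big]du. \tag{EC.11}$$

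For sharp edges, let $\ell$ be a small multiple of $n^{-1/(\alpha d+1)}$. By Lemmas 1 and 2, the integrand is at least $c\ell-Cw$. Since $w=o(\ell)$, this completes Proposition 1(ii).

For soft edges, take $\ell=(\kappa\log n/n)^{1/(2d+1)}$, where $\kappa$ is a small constant, and set $\vartheta=1/\log n$. Since $\alpha>2$, the right side of (EC.1) is at least
$$\exp\{-Cn(\vartheta\ell^{2d+1}+\ell^{\alpha d+1})\}=e^{-C\kappa}-o(1).$$
If $\mathbb P_f(\tau\le\ell)\ge\ell$, then (EC.3) gives $r(\tau,f)\ge c\ell$. Otherwise,
$$\mathbb P_f(\tau\le\ell)^\vartheta\le\ell^\vartheta=e^{-1/(2d+1)}+o(1),$$
and (EC.1) gives
$$\mathbb P_g(\tau>\ell)^{1/2}\ge e^{-C\kappa}-e^{-1/(2d+1)}-o(1).$$
For small $\kappa$, this is bounded away from zero, so $r(\tau,g)\ge c\ell-L/n$. In either case, the integrand in (EC.11) is at least $c\ell-Cw$. Finally, $w=o(\ell)$ because $\alpha\le2d$. This completes Proposition 2.

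*Infinite order.* If $d=\infty$, the sharp-edge argument applies with every integer $j\ge2$ in place of $d$. If some nonzero $\phi$ vanishes on an initial interval, use that $\phi$ and a fixed small $\ell$, for which $I=0$. This proves Proposition 1(iii). ∎

### EC.6.2. Affine Trends

Here the claimed gap has order $w$, so Lemma 1 is too coarse and we compare policies directly. Let $g(t)=b+at$ and $f(t)=b-at$, with $|b|\le1/2$ and $1/4\le a\le1/2$. We show that every policy satisfies
$$\Delta(\tau,g)+\Delta(\tau,f)\ge cw,$$
uniformly in $(a,b)$. Integrating over $(a,b)$, as in (EC.11), then proves the lower bound in Proposition 1(i).

Fix small constants $0<\kappa\le\eta$, with $\eta$ chosen first, and put $\ell=\kappa w$. Let $\zeta$ be the first $t_i>0$ with $Y_i\le g(t_i)+\eta w$, and let $\zeta'$ be the next adjustment time. Since $nw^{\alpha+1}=1$, splitting $(0,\ell]$ in half gives
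$$\mathbb P_g(\zeta'\le\ell)\ge\big(1-e^{-c_0\kappa\eta^\alpha/2}\big)\big(1-e^{-n\ell/2}\big)\ge2\xi,\qquad\xi:=c_0\kappa\eta^\alpha/16.$$
Also, $I\le\kappa^{\alpha+1}$. Given $\eta$, choose $\kappa$ so small that the right side of (EC.2) is at most $\xi/4$.

**Case (i): $\mathbb P_g(\tau\le\ell)\ge\xi$.** By (EC.2), $\mathbb P_f(\tau\le\ell)\ge\xi/4$. Then (EC.3) and Lemma 1 give $\Delta(\tau,f)\ge a(1-\ell)\xi/4-Cw$, which is bounded away from zero.

**Case (ii): $\mathbb P_g(\tau\le\ell)<\xi$.** The event $F:=\{\zeta\le\ell,\ \tau\ge\zeta'\}$ contains $\{\zeta'\le\ell<\tau\}$, so $\mathbb P_g(F)\ge\xi$. Define a policy $\tau'$ that equals $\min\{\tau,\zeta\}$ if $\zeta\le\ell$, and equals $\tau$ otherwise. The two policies pay the same price outside $F$. On $F$, the policy $\tau'$ pays at most $b+2\eta w$, whereas $\tau$ pays a price posted at $\zeta'$ or later.

The event $F$ is determined by the time $\zeta'$, the earlier observations, and the agent's randomization. Given these, the residual at $\zeta'$ and all later adjustments retain their original laws. Under $g$, a price below $b+4\eta w$ requires both $X_i<4\eta w$ and $t_i<16\eta w$. By (1), the conditional probability of such a price at $\zeta'$ or later is at most
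$$C_0(4\eta w)^\alpha(1+16n\eta w)=C\eta^{\alpha+1}+o(1).$$
This is at most $1/4$ for small $\eta$. All prices are at least $b$, so $\mathbb E_g[P_\tau\mid F]\ge b+3\eta w$. Hence
$$\Delta(\tau,g)\ge\mathbb E_g[P_\tau-P_{\tau'}]\ge\xi\eta w.\qquad∎$$

## EC.7. Proof of Proposition 3

*Lower bound.* The proof of Lemma 2 remains valid when $I$ is integrated over $[-\nu,\ell]$. Use the trends of Section EC.6.1 with $\phi(t)=t^d/4$ and $\ell=\eta s_1$. The two cost bounds in (EC.10) are unchanged, and
$$I\le Cn\eta^\alpha\big(\eta^{\alpha d+1}+\nu^{\alpha d+1}\big).$$
This is at most $c_1$ when $\eta$ is a small multiple of $\delta_n(\nu)$. Lemmas 1 and 2 give the claim.

*Upper bound.* Ignoring the history achieves the first term in $\delta_n(\nu)$. For the second, include the historical prices in (2), and apply the proof of Lemma EC.2(i) to $[-\nu,0)$ with $k=d+1$. Differences of trends are bounded on $[-1,0]$ by a constant depending only on $d$, and this constant replaces $2$ when a cell is empty. We obtain $\mathbb E_gZ\le C(n\nu)^{-1/\alpha}$.

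The nodes are within distance $2$ of every point of $[0,1]$, so (EC.4) and its derivative version hold with an extra factor $2^d$. Thus
$$\mathbb E_gD(0)\le C\nu^{-d}(n\nu)^{-1/\alpha}.$$
Lemma 3(i) with $t=0$ and Lemma 1 complete the proof. ∎

## EC.8. Proof of Proposition 4

The class $\mathcal A_R$ is compact in $C^2[0,1]$ by Montel's theorem. Put $k_n:=\sqrt{\log n/(\beta\log R)}$. Then $n^{-1/\beta}=R^{-k_n^2}$, and the claimed rate is $R^{-k_n}$. Note that $w=o(R^{-k_n})$.

*Lower bound.* Let $k=\lceil k_n\rceil$, $\ell=R^{-k}$, $\eta=\ell/2$, and $a=1/(2R(1+R))$. Define
$$g_k(t):=at(1-t)+\eta t^k,\qquad f_k(t):=at(1-t)-\eta t^k.$$
Each summand is bounded by $1/2$ on the disk, so both trends belong to $\mathcal A_R$. For large $n$, we have $k\eta\le a/2$ and $\ell\le1/2$.

The minimum of $g_k$ is $g_k(0)=0$. On $[\ell,1/2]$, we have $g_k\ge a\ell/2=a\eta$. On $[1/2,1]$, Bernoulli's inequality gives
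$$g_k(t)\ge a(1-t)/2+\eta\big(1-k(1-t)\big)\ge\eta.$$
So $A_{g_k}(\ell)\ge a\eta$. Also, $f_k\ge0$ on $[0,\ell]$ and $f_k(1)=-\eta$, so $B_{f_k}(\ell)\ge\eta$. Finally,
$$I\le n\ell^{\beta k+1}=nR^{-\beta k^2}\ell\le\ell\le c_1.$$
Lemmas 1 and 2 give $\Delta(\tau,g_k)+\Delta(\tau,f_k)\ge cR^{-k_n}$ for every policy. This proves the lower bound on $\mathcal G_n^*$.

Now let $\pi$ put mass proportional to $j^{-2}$ on each of $g_j$ and $f_j$, for all $j\ge1$. Since $\Delta\ge0$,
$$\mathcal G_n(\pi)\ge ck^{-2}R^{-k_n}\ge cR^{-k_n}/\log n.$$

*Upper bound.* Fix an integer $j$ with $R^{2j}\ge8eR^{1+1/\beta}$. Let $k=\lfloor k_n\rfloor-j$ and $t=R^{-k}$.

For sharp edges, use the certified-purchase policy. Apply Lemma 3(i), taking $\psi$ to be the bound of Lemma EC.1(ii) with $x=Z$ from Lemma EC.2(i). For soft edges, use $\tau_{\hat\sigma}$, where $\hat\sigma$ minimizes the estimator of Lemma EC.2(iii) on $[t,1]$. Apply (EC.8) with the same extrapolation bound. In both cases, $Z$ satisfies (EC.5) with $m=n$, and the overpayment is at most
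$$Lt+k(4e/t)^{k-1}\,\mathbb E_gZ+CR^{-k}+Cw.$$
Since $n^{-1/\beta}\le R^{-k^2-2jk}$, the second term is at most
$$Ck^{2+1/\beta}(4e)^kR^{k^2+k/\beta}R^{-k^2-2jk}\le Ck^{2+1/\beta}2^{-k}R^{-k}\le CR^{-k}.$$
The overpayment is therefore at most $CR^{-k}\le CR^{j+1}R^{-k_n}$ for every $g\in\mathcal A_R$. ∎
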